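# A Short Proof of the Bias Trick for Centered Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias trick of He, Wan, and Schweitzer obtains centered PCA from uncentered PCA by appending a large constant to every data point. We prove its correctness with one trace bound and one limit in the eigenvector equation. The proof covers eigenvalues, eigenvectors, and their order, with no assumption on rank or eigenvalue gaps.

## 1 Introduction

Centered Principal Component Analysis (PCA) diagonalizes the covariance matrix of the data, while uncentered PCA diagonalizes its matrix of second moments. He, Wan, and Schweitzer (2020) reduce the first problem to the second without computing the mean. This matters in robust PCA, where the relevant mean depends on which points turn out to be outliers.

Their proof estimates the leading eigenvector of the biased data, using the Courant–Fischer theorem and Lagrange multipliers. It then invokes a theorem of Cadima and Jolliffe (2009) about data whose mean is exactly an eigenvector of the second moments. That hypothesis holds only approximately, and the matrix grows with the bias, so this route also needs a stability estimate. Wan, He, and Schweitzer (2024) develop the method in a journal article, which we were unable to consult for comparison. Kim and You (2023) study the related practice of discarding the first uncentered component.

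The limit behind the trick is known in matrix analysis. Stewart (1984) derives asymptotic expressions for the singular value decomposition when some columns tend to zero. After transposing and rescaling, the biased data matrix is of this kind. Usevich and Barthelmé (2024) describe asymptotic eigenvalues and eigenvectors of diagonally scaled symmetric matrices through Schur complements.

We give a direct proof whose only tools are the spectral theorem and the Bolzano–Weierstrass theorem. The saving comes from never estimating the leading eigenvector, which the algorithm discards anyway. The remaining eigenvalues are bounded, and this is enough to pass to the limit in their eigenvector equations. No matrix is inverted, and no interlacing or perturbation theorem is used.

## 2 The Bias Trick

Let $X=(x_1,\dots,x_n)$ be a real $m\times n$ matrix and let $1\le k\le m$. The procedure of He, Wan, and Schweitzer is as follows.

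1. Choose a bias $b>0$.
2. Form $X_b$ by appending the row $(b,\dots,b)$ to $X$.
3. Compute the largest eigenvalues $\lambda^b_1\ge\dots\ge\lambda^b_{k+1}$ of $\frac1n X_bX_b^T$, with orthonormal eigenvectors $u^b_1,\dots,u^b_{k+1}$.
4. Report $\lambda^b_{j+1}$ as the $j$th centered eigenvalue, for $j=1,\dots,k$.
5. Report $v_{j+1}$, the first $m$ coordinates of $u^b_{j+1}$, as the $j$th centered eigenvector.

## 3 Correctness of the Bias Trick

Let $\mu=\frac1n\sum_i x_i$ and $C=\frac1n\sum_i(x_i-\mu)(x_i-\mu)^T$. A *centered PCA* of $X$ consists of numbers $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal vectors $u_1,\dots,u_m$ with $Cu_j=\lambda_ju_j$. The output of the procedure has *accuracy* $\delta$ if some centered PCA satisfies

$$
|\lambda^b_{j+1}-\lambda_j|<\delta,\qquad \|v_{j+1}-u_j\|<\delta\qquad(j=1,\dots,k).
$$

The word "some" allows only the usual freedom of choosing signs, and bases within the eigenspaces of repeated eigenvalues. The Appendix proves the following.

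**Theorem.** *Let $X$ be any data matrix and let $\delta>0$. Whichever eigenvectors are chosen in Step 3:*

*(a) The output has accuracy $\delta$ for all sufficiently large $b$.*

*(b) If $\mu\ne0$, there is $0<\epsilon<1$ such that the output has accuracy $\delta$ for every*
$$
b\ge\frac{\sqrt{1-\epsilon^2}}{\epsilon}\,\|\mu\|.
$$

Part (b) is the main theorem of He, Wan, and Schweitzer. Their statement omits the condition $\mu\neq0$, but the example below shows that it is necessary. Part (a) holds without it.

## 4 An Example and an Application

**Data with zero mean.** If $\mu=0$, the inequality in (b) admits every $b>0$, regardless of $\epsilon$. Take the two one-dimensional points $X=(1,-1)$. Then $C=1$ and $\frac1nX_bX_b^T=\operatorname{diag}(1,b^2)$. With $b=1/2$ the procedure reports the eigenvalue $1/4$ instead of $1$. With $b>1$ it is exact.

**Optimal centered robust PCA.** Fix $k$ and the number of non-outliers. For a set $S$ of that many columns, the mean squared errors of centered PCA and of biased uncentered PCA are

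$$
E(S)=\sum_{j=k+1}^{m}\lambda_j(S),\qquad E_b(S)=\sum_{j=k+1}^{m}\lambda^b_{j+1}(S).
$$

Part (a), applied to all $m$ components, gives $E_b(S)\to E(S)$. There are finitely many sets $S$, so for large $b$ every strict inequality $E(S)<E(S')$ implies $E_b(S)<E_b(S')$. Every minimizer of $E_b$ is then an exact minimizer of $E$.

## Appendix: correctness of the bias trick

Eliminating one block of an eigenvector equation and passing to a subsequence is a standard device. Seiter et al. (2026), for example, use it together with Weyl's inequality for a different PCA problem with a large parameter. Here a trace bound is the only estimate needed, and nothing from the cited papers is assumed.

### Notation

Put $B=\frac1nXX^T$. Then

$$
C=B-\mu\mu^T,\qquad
B_b:=\frac1nX_bX_b^T=\begin{pmatrix}B&b\mu\\ b\mu^T&b^2\end{pmatrix}.
$$

The matrix $B_b$ is positive semidefinite. Extend the result of Step 3 to all of its eigenvalues $\lambda^b_1\ge\dots\ge\lambda^b_{m+1}\ge0$, with orthonormal eigenvectors

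$$
u^b_i=\begin{pmatrix}v_i\\ w_i\end{pmatrix},\qquad v_i\in\mathbb R^m,\quad w_i\in\mathbb R.
$$

Both $v_i$ and $w_i$ depend on $b$.

**Lemma 1.** *For every $b$ and every $i>1$, we have $0\le\lambda_i^b\le\operatorname{tr}B$.*

**Proof.** The eigenvalues of $B_b$ are nonnegative and sum to $\operatorname{tr}B+b^2$. The largest is at least the diagonal entry $b^2$. ∎

**Theorem 1.** *For every $\delta>0$ there is $b_0>0$ such that, for every $b\ge b_0$ and every choice of the eigenvectors $u_i^b$, some centered PCA of $X$ satisfies*

$$
|\lambda^b_{j+1}-\lambda_j|<\delta,\quad \|v_{j+1}-u_j\|<\delta,\quad |w_{j+1}|<\delta\qquad(j=1,\dots,m).\tag{1}
$$

**Proof.** Suppose not. Then there is a sequence $b\to\infty$, with a choice of eigenvectors for each term, such that no term satisfies (1) with any centered PCA. By Lemma 1 and $\|v_i\|\le1$, we may pass to a subsequence along which the limits

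$$
\lambda_j:=\lim\lambda^b_{j+1},\qquad u_j:=\lim v_{j+1}\qquad(j=1,\dots,m)
$$

all exist. Let $i=j+1$. The first $m$ rows of $B_bu^b_i=\lambda_i^bu_i^b$, and its last row divided by $b$, read

$$
Bv_i+(bw_i)\,\mu=\lambda^b_iv_i,\qquad\quad \mu^Tv_i+bw_i=\frac{\lambda^b_iw_i}{b}.
$$

The fraction tends to $0$, by Lemma 1 and $|w_i|\le1$. Hence $bw_i\to-\mu^Tu_j$, and in particular $w_i\to0$. In the limit, the first equation becomes

$$
Bu_j-\mu\mu^Tu_j=\lambda_ju_j,\qquad\text{that is,}\qquad Cu_j=\lambda_ju_j .
$$

The orthonormal vectors $u^b_{j+1}$ converge to $\binom{u_j}{0}$, so $u_1,\dots,u_m$ are orthonormal. The order $\lambda_1\ge\dots\ge\lambda_m$ is also inherited. These $m$ limiting pairs therefore form a centered PCA of $X$. All sufficiently late terms of the subsequence satisfy (1) with it, a contradiction. ∎

This proves part (a) of the theorem in Section 3. Part (b) is the following restatement.

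**Corollary.** *If $\mu\ne0$, there is $0<\epsilon<1$ such that the conclusion of Theorem 1 holds for every $b\ge\frac{\sqrt{1-\epsilon^2}}{\epsilon}\|\mu\|$.*

**Proof.** Take $\epsilon=\|\mu\|/\sqrt{b_0^2+\|\mu\|^2}$. Then $0<\epsilon<1$ and $\frac{\sqrt{1-\epsilon^2}}{\epsilon}\|\mu\|=b_0$. ∎
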